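\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,natbib}
\bibpunct[, ]{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
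\setlist[enumerate]{label=\textup{(\arabic*)},leftmargin=*}

\title{Sparse optimal control of bilinear and semilinear parabolic systems: a sharp threshold for chattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an optimal control of a parabolic system with a combined $L^2$--$L^1$ control cost can switch on and off infinitely often near an interior time. It cannot if the drift is self-adjoint up to an analytic, possibly nonlinear, term of at most half its order, the control operator is bounded and analytic in the state, and the target is analytic in time. The control may be a scalar with bounds, or a vector penalized and constrained through its norm. No transversality, convexity or smallness is assumed, and optimal controls are analytic outside a locally finite set of times. The exponent one half is sharp: for every larger exponent we construct a bilinear problem, governed by a normal analytic semigroup, whose unique solution chatters at an interior time. For stable bilinear systems in the first class, with zero targets and an initial state in the range of the semigroup, the number of pulses is bounded uniformly over all long horizons.
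\end{abstract}

\section{Introduction}\label{sec:intro}

An $L^1$ cost turns an optimal control into a schedule of pulses separated by periods of rest. Such a schedule can be implemented, or computed through its switching times, only if the pulses do not accumulate. It has been known since the work of Fuller that switching times can accumulate in very simple problems, a behaviour called chattering \citep{ZelikinBorisov1994}.

Our starting point is the bilinear problem of \citet{ED2026}. The state solves
\begin{equation}\label{eq:bilinear}
y'(t)=Ay(t)+u(t)\,By(t),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space, $B$ is bounded, and the scalar control $u(t)\in[a,b]$ minimizes
\begin{equation}\label{eq:cost0}
\frac{\gamma_1}{2}\norm{y(T)-y_T}^2+\frac{\gamma_2}{2}\int_0^T\norm{y-y_d}^2\dd t+\int_0^T\Bigl(\frac\alpha2\abs{u}^2+\beta\abs{u}\Bigr)\dd t,\qquad\alpha>0.
\end{equation}
These authors show that an optimal control is a thresholded function of the switching function $\sigma=\ip{By}{p}$, where $p$ is the adjoint state. They describe its support in two situations. If $A$ and $B$ commute and $\gamma_2=0$, then $\sigma$ is constant. If $\sigma$ is of class $C^1$ and meets the levels $\pm\beta$ transversally, then there are finitely many pulses. Transversality, however, is a hypothesis on the unknown solution, and it fails when a pulse is born or two pulses merge as the data vary. Which equations exclude chattering by themselves?

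One might expect every analytic semigroup to do so. For a linear equation with a terminal cost, the adjoint solves an equation that does not contain the control, so $\sigma$ is analytic and the identity theorem applies. This argument is lost for \eqref{eq:bilinear}, for nonlinear equations, and in the presence of a running cost. Then $\sigma(t)$ depends on the past of the control through $y$ and on its future through $p$, and every kink of the control can be a singularity of $\sigma$. At an accumulation point of switches, $\sigma$ need not be analytic on either side.

We show that analyticity of the semigroup is indeed not enough, and that the dividing line is a parabola. Consider normal generators with spectrum in
\begin{equation}\label{eq:region}
\Sigma_\gamma:=\{\lambda\in\mathbb C\colon\Re\lambda\le0,\ \abs{\Im\lambda}\le1+\abs{\Re\lambda}^\gamma\},\qquad0\le\gamma<1.
\end{equation}
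All of them generate analytic semigroups. For $\gamma\le\frac12$ and time-analytic $y_d$, no solution of \eqref{eq:bilinear}--\eqref{eq:cost0} chatters in $(0,T)$. For every $\gamma>\frac12$ there is a problem whose solution does. Convection--diffusion equations, where a first-order term perturbs a second-order one, sit exactly at the threshold, on its good side.

The closest earlier results concern linear equations. For parabolic boundary control with a terminal cost and an unreachable target, the classical bang-bang principle says that switching times can accumulate only at $T$ \citep[Section~3.2.4]{Troltzsch2010}. \citet{TroltzschWachsmuth2018} proved the same for the $L^2$--$L^1$ cost and the one-dimensional heat equation, and \citet{Christof2025} showed that accumulation at $T$ does occur in the bang-bang case. \citet{QinWangYu2021} bound the number of switches of time-optimal controls for coupled heat equations. In all these problems the adjoint equation is uncontrolled. For semilinear equations, optimality conditions and sparsity in time are studied by \citet{CasasHerzogWachsmuth2017} and \citet{CasasKunisch2017}. In finite dimensions, switching bounds for piecewise analytic vector fields go back to \citet{Sussmann1982}. We know of no earlier theorem that excludes chattering for bilinear or semilinear parabolic problems with this cost without a hypothesis on the solution.

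Our first result, Theorem~\ref{thm:main}, is such a theorem. The drift is a self-adjoint operator plus an analytic map of at most half its order, the control operator is bounded and analytic in the state, and $y_d$ is analytic in time. For a scalar control we prove an alternative: either $\sigma$ is constant, as in the commuting case, or all its level sets are locally finite in $(0,T)$. The same holds for the positive levels of $\abs\sigma$ when a vector-valued control is penalized and constrained through its norm. The theorem applies to every solution of the optimality system. It covers convection--diffusion equations with measurable coefficients, reaction--diffusion and Burgers equations, and strong solutions of the periodic Navier--Stokes equations.

Second, for the bilinear problems in this class we reach the ends of the time interval (Theorem~\ref{thm:finite}). If $y_0$ lies in the range of the semigroup, $y_d$ is analytic across $t=0$, $\beta>0$ and $\gamma_1=0$, the total number of pulses is finite. For such $y_0$ and $\beta$, an exponentially stable semigroup and zero targets, it is bounded independently of the horizon once the horizon is long.

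Our third result is the counterexample (Theorem~\ref{thm:counter}). Its simplest instance uses the operator $-\partial_x^4+\partial_x^3$ on the line, two additional scalar states and a control operator of rank two. The data are smooth, only the final state is tracked, and the cost grows quadratically away from the unique minimizer. Still, that minimizer has infinitely many pulses accumulating at an interior time.

The positive results rest on an extension of $\sigma$ to complex times whose $\bar\partial$-derivative is bounded by the distance of $\sigma$ from the level in question. Several ingredients are borrowed. Solving parabolic equations in complex time is classical \citep{FoiasTemam1979}. Measuring regularity by the $\bar\partial$-derivative of an extension is the method of \citet{Dynkin1993}. Unique continuation for $\abs{\bar\partial F}\le C\abs F$ is due to \citet{Carleman1933}, and our weighted kernel estimate is in the spirit of \citet{Sawyer1984}. Perturbations of half order are familiar from backward uniqueness \citep{AgmonNirenberg1963}, and counterexamples whose frequency grows near the point of flatness recall those of \citet{Plis1963}. The difference here is that only a scalar observation of the solution vanishes, and it satisfies no closed differential equation.

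Section~\ref{sec:setting} describes the class of problems. Section~\ref{sec:comparison} approximates the optimality system by holomorphic ones, and Section~\ref{sec:zeros} uses them to exclude chattering. Section~\ref{sec:pulses} counts pulses in the bilinear problem, Section~\ref{sec:counter} constructs the counterexample, and Section~\ref{sec:conclusion} lists what remains open.

\section{Setting and preliminaries}\label{sec:setting}

The argument does not use the bilinear structure, so we work with a semilinear equation from the start. This section states the assumptions, derives the optimality system and gives examples.

Let $H$, $U$ and $Z$ be real separable Hilbert spaces. The norm of $H$ is $\norm\cdot$ and that of $U$ is $\abs\cdot$. Let $\Lambda\ge1$ be a self-adjoint operator on $H$, let $V:=D(\Lambda^{1/2})$ with $\norm v_V:=\norm{\Lambda^{1/2}v}$, and identify $V\subset H\subset V'$. The state equation is
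\begin{equation}\label{eq:state}
y'=-\Lambda y+f(y)+g(y)u,
\end{equation}
with $y(0)=y_0\in H$, where
\begin{equation}\label{eq:fg}
f\colon H\to V'\quad\text{and}\quad g\colon H\to\mathcal L(U,H)\quad\text{are analytic.}
\end{equation}
Thus $f$ loses at most half the order of $\Lambda$. A map between real Banach spaces is called analytic if near each point it extends to a bounded holomorphic map between the complexifications. By Cauchy's estimates, the extension and its derivative are then bounded and Lipschitz on a complex $\eta$-neighbourhood of any compact set, for some $\eta>0$. We use the same symbols for spaces and their complexifications. In holomorphic extensions, inner products are extended bilinearly and adjoints become transposes.

The cost is
\[
J:=\frac{\gamma_1}{2}\norm{Qy(T)-y_T}_Z^2+\frac{\gamma_2}{2}\int_0^T\norm{Qy-y_d}_Z^2\dd t+\int_0^T\Bigl(\frac\alpha2\abs u^2+\beta\abs u\Bigr)\dd t,
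\]
with $Q\in\mathcal L(H,Z)$, $y_T\in Z$, $\gamma_1,\gamma_2,\beta\ge0$ and $\alpha>0$. The target $y_d\in L^2(0,T;Z)$ is assumed analytic on $(0,T)$. Controls take values in a set $\mathcal C$ of one of two kinds.
\begin{itemize}
\item \emph{Scalar case:} $U=\R$ and $\mathcal C=[a,b]$, with $a\le0\le b$ and $a<b$.
\item \emph{Radial case:} $U$ is arbitrary and $\mathcal C=\{\abs w\le\rho\}$, with $0<\rho\le\infty$.
\end{itemize}
Let $W:=L^2(0,T;V)\cap H^1(0,T;V')$, which embeds in $C([0,T];H)$. Problem (P) is to minimize $J$ over the pairs $(y,u)\in W\times L^2(0,T;U)$ that satisfy \eqref{eq:state}, $y(0)=y_0$ and $u(t)\in\mathcal C$ a.e. Local solutions refer to the norm of this space. These assumptions are in force through Section~\ref{sec:pulses}. We study the solutions that exist and do not address existence for nonlinear $f$ and $g$.

The adjoint equation and the switching function are
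\begin{equation}\label{eq:adjoint}
-p'=-\Lambda p+f'(y)^*p+\bigl(g'(y)[\,\cdot\,]u\bigr)^*p+\gamma_2Q^*(Qy-y_d),\qquad\sigma:=g(y)^*p.
\end{equation}
Note that $f'(y)^*\in\mathcal L(V,H)$. For $s\in U$ let $\Phi(s)$ be the minimizer of $\frac\alpha2\abs w^2+\beta\abs w+\ip sw$ over $w\in\mathcal C$. In the scalar case, $\Phi(s)$ is the projection of $-\sign(s)(\abs s-\beta)_+/\alpha$ onto $[a,b]$. In the radial case,
\begin{equation}\label{eq:radial}
\Phi(s)=-\varphi(\abs s)\frac{s}{\abs s},\qquad\varphi(r):=\min\{\rho,(r-\beta)_+/\alpha\},\qquad\Phi(0)=0.
\end{equation}
In both cases $\Phi$ is Lipschitz with constant $1/\alpha$.

Let $\mathcal J$ be an open interval on which $y_d$ is analytic. A \emph{trajectory} on $\mathcal J$ is a triple
\[
(u,y,p)\in L^\infty_{\mathrm{loc}}(\mathcal J;U)\times C(\mathcal J;H)\times C(\mathcal J;V)
\]
that satisfies \eqref{eq:state} and \eqref{eq:adjoint} in the mild sense on compact subintervals. An \emph{extremal} is a trajectory with $u(t)=\Phi(\sigma(t))$ for all $t$. We write $\supp u:=\{t\colon u(t)\ne0\}$ and call its connected components \emph{pulses}. A subset of $\mathcal J$ is \emph{locally finite} if it has no accumulation point in $\mathcal J$.

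The first-order condition is standard, and we recall the argument to record the regularity of $p$.

\begin{proposition}\label{prop:os}
Let $(y,u)$ be a local solution of \textup{(P)}, and let $p\in W$ solve \eqref{eq:adjoint} with $p(T)=\gamma_1Q^*(Qy(T)-y_T)$. After changing $u$ on a null set, $(u,y,p)$ is an extremal on $(0,T)$, and $\sigma$ and $u$ are continuous on $[0,T]$.
\end{proposition}

\begin{proof}
The map $(y,u)\mapsto(y'+\Lambda y-f(y)-g(y)u,\,y(0))$ is of class $C^1$ from $W\times L^2(0,T;U)$ to $L^2(0,T;V')\times H$. For $w\in V$,
\[
\abs{\ip{f'(y)w}{w}}+\abs{\ip{g'(y)[w]u}{w}}\le\tfrac12\norm w_V^2+C(1+\abs u)\norm w^2.
\]
The usual energy method therefore shows that the linearized equation and its adjoint are well posed in $W$. By the implicit function theorem, the state is a $C^1$ function of the control near $u$. Integration by parts in $W$ shows that the tracking terms have $L^2$ gradient $\sigma$. Since the control cost and $\mathcal C$ are convex, $u$ minimizes $\int_0^T(\frac\alpha2\abs w^2+\beta\abs w+\ip\sigma w)\dd t$ among controls $w$ with values in $\mathcal C$. Hence $u=\Phi(\sigma)$ a.e.

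As $p\in L^2(0,T;V)$, the function $-p'+\Lambda p$ lies in $L^2(0,T;H)$. Moreover $p(t')\in V$ for a.e.\ $t'$. Maximal regularity for $\Lambda$ gives $p\in C([0,t'];V)$ for every such $t'$.
\end{proof}

The problem of the introduction is the following special case.

\begin{example}\label{ex:bilinear}
Let $U=\R$, $Z=H$, $Q=I$, $g(y)=By$ with $B\in\mathcal L(H)$, and $f(y)=Dy$. Then (P) is \eqref{eq:bilinear}--\eqref{eq:cost0}, where $A$ is the part in $H$ of
\begin{equation}\label{eq:A}
-\Lambda+D,\qquad D\in\mathcal L(H,V').
\end{equation}
This operator generates an analytic semigroup $S(t)$, and the solutions in $W$ are the mild solutions defined by $S(t)$. An instance is $Ay=\dv(\mathbf a\nabla y+\mathbf by)+cy$ on $L^2(\Omega)$ with $V=H^1_0(\Omega)$. Here $\Omega\subset\R^n$ is any open set, the coefficients are bounded and measurable, and $\mathbf a$ is symmetric and uniformly elliptic. In the radial case one may take instead $g(y)u=\sum_{j=1}^du_jB_jy$, or an additive control in $U=L^2(\Omega')$ with $\Omega'\subset\Omega$.
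\end{example}

For nonlinear equations, $H$ is chosen to be a Sobolev algebra.

\begin{example}\label{ex:nonlinear}
Let $\Omega\subset\R^n$, $n\le3$, be smooth and bounded, and consider
\[
\partial_ty=\Delta y+f_0(y)+\sum_{j=1}^nf_j(y)\,\partial_jy+u(t)\,(m_0+m_1y),\qquad y|_{\partial\Omega}=0,
\]
where the $f_j\colon\R\to\R$ are analytic and vanish at $0$. Take $H=H^2\cap H_0^1$ with norm $\norm{(1-\Delta)y}_{L^2}$ and $\Lambda=1-\Delta$, so that $V'=H_0^1$. Since $H^2$ is an algebra and $H\cdot H^1\subset H_0^1$, condition \eqref{eq:fg} holds for $m_0\in H$ and $m_1\in H^2$. Tracking in $L^2$ corresponds to the embedding $Q\colon H\to L^2$. The Navier--Stokes equations on the two- or three-dimensional torus fit in the same way, with $H$ and $V'$ the divergence-free fields in $H^2$ and $H^1$ and with control profiles in $H$.
\end{example}

\section{Holomorphic comparison systems}\label{sec:comparison}

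On a short interval we replace the control by an analytic feedback, keeping the state at the left end and the adjoint at the right end. The new system has a holomorphic solution in a lens bounded by two parabolas. We estimate how this solution changes when the interval grows.

Fix $R>0$. For a compact interval $I=[s,s']$ of length $\abs I\le R$, possibly a point, let
\[
L_I:=\Bigl\{t+i\tau\colon s+\frac{\tau^2}{2R}\le t\le s'-\frac{\tau^2}{2R}\Bigr\}.
\]
This set is compact and convex, it contains $I$, and it increases with $I$. If $z\in L_I$ and $w=z-s$ or $w=s'-z$, then $\abs w^2\le3R\Re w$ and $\abs w\le2R$.

The operators $E(z):=e^{-z\Lambda}$ are contractions and strongly continuous for $\Re z\ge0$. For $\Re z>0$ they are holomorphic and $\norm{\Lambda^{1/2}E(z)}\le(\Re z)^{-1/2}$. Hence, for $w\neq0$ as above,
\begin{equation}\label{eq:key}
\int_0^1\norm{\Lambda^{1/2}E(\vartheta w)}\,\abs w\dd\vartheta\le\frac{2\abs w}{\sqrt{\Re w}}\le4\sqrt R.
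\end{equation}
This inequality is where the exponent $\frac12$ and the parabola fit together.

For a Hilbert space $X$, let $\mathcal A(I;X)$ be the space of continuous maps $L_I\to X$ that are holomorphic in the interior, with the maximum norm. Integrating along segments, we set
\[
\mathcal K_I^+h(z):=\int_s^zE(z-\zeta)h(\zeta)\dd\zeta,\qquad\mathcal K_I^-h(z):=\int_z^{s'}E(\zeta-z)h(\zeta)\dd\zeta.
\]
These operators regain the half order lost by $f$.

\begin{lemma}\label{lem:K}
The operators $\mathcal K_I^+\colon\mathcal A(I;V')\to\mathcal A(I;H)$ and $\mathcal K_I^-\colon\mathcal A(I;H)\to\mathcal A(I;V)$ have norm at most $4\sqrt R$. If $I'=[s_1,s_1']\subset I$ and $z\in L_{I'}$, then
\begin{equation}\label{eq:restart}
\begin{aligned}
\mathcal K_I^+h(z)&=E(z-s_1)\mathcal K_I^+h(s_1)+\mathcal K_{I'}^+h(z),\\
\mathcal K_I^-h(z)&=E(s_1'-z)\mathcal K_I^-h(s_1')+\mathcal K_{I'}^-h(z).
\end{aligned}
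\end{equation}
\end{lemma}

\begin{proof}
The pointwise bounds follow from \eqref{eq:key}. Suppose that $h$ takes values in the spectral subspace $\{\Lambda\le n\}$, on which $E$ is an entire group. Then $\mathcal K^\pm_Ih$ is continuous on $L_I$ and holomorphic inside, and \eqref{eq:restart} is Cauchy's theorem on a triangle. A general $h$ has compact range, so it is the uniform limit of its spectral truncations. The pointwise bounds allow us to pass to the limit.
\end{proof}

We also need stability estimates in $H$ along a single segment.

\begin{lemma}\label{lem:segment}
Let $C_0,\kappa\ge0$ with $8C_0\sqrt R\le1$, and let $z\in L_I$.
\begin{enumerate}
\item Let $w\in C([s,z];H)$ satisfy $w=E(\cdot-s)w(s)+\mathcal K_I^+(h_1+h_2)$ on the segment $[s,z]$, with $\norm{h_1}_{V'}\le C_0\norm w$ and $\norm{h_2}\le\kappa$ a.e. Then $\norm{w(z)}\le2\norm{w(s)}+2\kappa\abs{z-s}$.
\item Let $w\in C([z,s'];V)$ satisfy $w=E(s'-\cdot)w(s')+\mathcal K_I^-h$ on $[z,s']$, with $\norm h\le C_0\norm w_V+\kappa$ a.e. Then $\norm{w(z)}\le2\norm{w(s')}+2\kappa\abs{z-s'}$.
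\end{enumerate}
\end{lemma}

\begin{proof}
In (1), estimate \eqref{eq:key} gives $\max\norm w\le\norm{w(s)}+\frac12\max\norm w+\kappa\abs{z-s}$. In (2), integrate with respect to arc length on $[z,s']$. By \eqref{eq:key} and Young's convolution inequality, $\int\norm w_V\le4\sqrt R\,(\norm{w(s')}+\int\norm h)$. Inserting this into the bound on $h$ gives $\int\norm h\le\norm{w(s')}+2\kappa\abs{z-s'}$. Finally $\norm{w(z)}\le\norm{w(s')}+\int\norm h$.
\end{proof}

We can now construct the comparison functions.

\begin{proposition}\label{prop:comparison}
Let $(u,y,p)$ be a trajectory on $\mathcal J$ and $K\subset\mathcal J$ a compact interval. Let $\Phi_0$ be an analytic $U$-valued map on a neighbourhood of $\sigma(K)$, and let $\mu\in C(K)$ satisfy $\abs{u-\Phi_0(\sigma)}\le\mu$ a.e.\ on $K$. There is a constant $C$ with the following property for all sufficiently small $R$. To each compact interval $I\subset K$ with $\abs I\le R$ one can assign $\sigma_I\in\mathcal A(I;U)$ so that $\abs{\sigma_I}\le C$, $\sigma_{\{t\}}(t)=\sigma(t)$, and
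\begin{equation}\label{eq:comparison}
\max_{L_{I'}}\abs{\sigma_I-\sigma_{I'}}\le C\,(\abs I-\abs{I'})\max_I\mu\qquad\text{whenever }I'\subset I.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the system with feedback $\Phi_0$.} Put $\Gamma(Y,P):=g(Y)^*P$ and
\begin{align*}
G(Y,P)&:=g(Y)\Phi_0(\Gamma(Y,P)),\\
N(z,Y,P)&:=f'(Y)^*P+\bigl(g'(Y)[\,\cdot\,]\Phi_0(\Gamma(Y,P))\bigr)^*P+\gamma_2Q^*(QY-y_d(z)).
\end{align*}
On $K$ the trajectory satisfies
\begin{equation}\label{eq:perturbed}
y'=-\Lambda y+f(y)+G(y,p)+e_1,\qquad-p'=-\Lambda p+N(t,y,p)+e_2,
\end{equation}
with $\norm{e_1},\norm{e_2}\le C_1\mu$. Let $\mathcal N$ be the set of complex pairs $(Y,P)$ with $\norm{Y-y(t)}+\norm{P-p(t)}_V\le\eta$ for some $t\in K$. If $\eta$ is small and $z$ is close to $K$, the maps $f$, $G$, $N$, $\Gamma$ are holomorphic and bounded by some $C_0$ on $\mathcal N$, with values in $V'$, $H$, $H$, $U$ respectively. Enlarging $C_0$, we also have on $\mathcal N$
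\begin{equation}\label{eq:lip}
\begin{aligned}
\norm{f(Y)-f(\tilde Y)}_{V'}&\le C_0\norm{Y-\tilde Y},\\
\norm{G(Y,P)-G(\tilde Y,\tilde P)}+\abs{\Gamma(Y,P)-\Gamma(\tilde Y,\tilde P)}&\le C_0\bigl(\norm{Y-\tilde Y}+\norm{P-\tilde P}\bigr),\\
\norm{N(z,Y,P)-N(z,\tilde Y,\tilde P)}&\le C_0\bigl(\norm{Y-\tilde Y}+\norm{P-\tilde P}_V\bigr).
\end{aligned}
\end{equation}
The second line needs only the norm of $H$, because $G$ and $\Gamma$ are analytic near $(y,p)(K)$ in $H\times H$.

\emph{Step 2: holomorphic solutions.} For $I=[s,s']$ consider, in $\mathcal A(I;H\times V)$, the system
\begin{equation}\label{eq:system}
\begin{aligned}
Y&=E(\cdot-s)\,y(s)+\mathcal K_I^+\bigl(f(Y)+G(Y,P)\bigr),\\
P&=E(s'-\cdot)\,p(s')+\mathcal K_I^-N(\cdot,Y,P).
\end{aligned}
\end{equation}
The sets $y(K)\subset H$ and $p(K)\subset V$ are compact, and $p$ is uniformly continuous on $K$. For small $R$, uniformly in $I$, the free terms are therefore within $\eta/2$ of the constant $(y(s),p(s))$. On the closed ball of radius $\eta$ about this constant, the integral terms have size and Lipschitz constant at most $12C_0\sqrt R$, by Lemma~\ref{lem:K}. So for small $R$ the contraction principle gives a solution $(Y_I,P_I)$ in this ball. Set $\sigma_I:=\Gamma(Y_I,P_I)$. Then $\abs{\sigma_I}\le C_0$ and $\sigma_{\{t\}}(t)=\sigma(t)$. We also require $8C_0\sqrt R\le1$ and $16C_0R\le1$.

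\emph{Step 3: stability.} Let $L$ denote $I$ or $L_I$. Consider two continuous $\mathcal N$-valued solutions on $L$ of equations of the form \eqref{eq:system}. Their data at $s$ and $s'$ may differ, and one of them may have additional forcing terms of norm at most $e$ in $H$. Let $(w_1,w_2)$ be their difference and $d:=\max_L(\norm{w_1}+\norm{w_2})$. By \eqref{eq:lip} and Lemma~\ref{lem:segment} with $\kappa=C_0d+e$,
\begin{equation}\label{eq:stab1}
\begin{aligned}
\norm{w_1(z)}&\le2\norm{w_1(s)}+2(C_0d+e)\abs{z-s},\\
\norm{w_2(z)}&\le2\norm{w_2(s')}+2(C_0d+e)\abs{z-s'}
\end{aligned}
\end{equation}
for $z\in L$. Adding these and using $\abs{z-s},\abs{z-s'}\le2R$ gives
\begin{equation}\label{eq:stab2}
d\le4\norm{w_1(s)}+4\norm{w_2(s')}+16Re.
\end{equation}

\emph{Step 4: conclusion.} Apply Step~3 on $L=I$ to $(Y_I,P_I)$ and $(y,p)$. By \eqref{eq:perturbed} we may take $e=C_1\max_I\mu$. The data agree, so \eqref{eq:stab2} gives $C_0d\le e$, and \eqref{eq:stab1} gives
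\[
\norm{Y_I(t)-y(t)}\le4e\,(t-s),\qquad\norm{P_I(t)-p(t)}\le4e\,(s'-t),\qquad t\in I.
\]
Now let $I'=[s_1,s_1']\subset I$. By \eqref{eq:restart}, the restriction of $(Y_I,P_I)$ to $L_{I'}$ solves the system for $I'$ with data $Y_I(s_1)$ and $P_I(s_1')$. Estimate \eqref{eq:stab2} on $L_{I'}$, with no forcing, yields
\[
\max_{L_{I'}}\bigl(\norm{Y_I-Y_{I'}}+\norm{P_I-P_{I'}}\bigr)\le16e\,(s_1-s)+16e\,(s'-s_1')=16e\,(\abs I-\abs{I'}).
\]
Together with \eqref{eq:lip} this proves \eqref{eq:comparison}.
\end{proof}

In particular, the switching function is analytic wherever the feedback is.

\begin{corollary}\label{cor:analytic}
If $u=\Phi_0(\sigma)$ a.e.\ on $K$ in Proposition~\ref{prop:comparison}, then $\sigma$ is analytic in the interior of $K$.
\end{corollary}

\begin{proof}
Take $\mu=0$ and $I'=\{t\}$ in \eqref{eq:comparison}. Then $\sigma=\sigma_I$ on $I$.
\end{proof}

\section{Level sets of the switching function}\label{sec:zeros}

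We now exclude chattering. The control differs from an analytic feedback by at most a multiple of the distance of $\sigma$ from a given level. By Proposition~\ref{prop:comparison}, the same distance controls the failure of $\sigma$ to be analytic. This is enough for a quantitative identity theorem.

\begin{theorem}\label{thm:zeros}
Let $(u,y,p)$ be a trajectory on $\mathcal J$. Let $\Phi_0\colon U\to U$ be continuous and affine, let $q\colon U\to\R$ be a continuous polynomial, and set $\delta:=q(\sigma)$. Assume that
\begin{equation}\label{eq:hyp}
\abs{u-\Phi_0(\sigma)}\le L\abs\delta\qquad\text{a.e.\ on }\mathcal J
\end{equation}
for some $L>0$. For each $t_*\in\mathcal J$ there are a compact interval $I_*\subset\mathcal J$ with $t_*$ in its interior and constants $C_*,N_*$ such that
\begin{equation}\label{eq:jensen}
\delta\text{ has }N\ge N_*\text{ distinct zeros in }I_*\quad\Longrightarrow\quad\max_{I_*}\abs\delta\le C_*2^{-N}.
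\end{equation}
Consequently, either $\delta\equiv0$ on $\mathcal J$ or its zero set is locally finite.
\end{theorem}

\begin{proof}
Translate time so that $t_*=0$. Apply Proposition~\ref{prop:comparison} with $\mu=L\abs\delta$ on a compact neighbourhood $K$ of $0$, with $R$ so small that $[-R,R]\subset K$. The functions $F_I:=q(\sigma_I)$ belong to $\mathcal A(I;\mathbb C)$ and are uniformly bounded. They satisfy $F_{\{t\}}(t)=\delta(t)$ and
\begin{equation}\label{eq:FI}
\max_{L_{I'}}\abs{F_I-F_{I'}}\le C(\abs I-\abs{I'})\max_I\abs\delta,\qquad I'\subset I.
\end{equation}
Put $r:=R/10$, $\D:=\{\abs z\le r\}$ and $I_*:=[-r/10,r/10]$.

\emph{Step 1: a geometric inequality.} For $z=t+i\tau\in\D$ let $I(z):=[t-\tau^2/R,\,t+\tau^2/R]$. For $s\in I(z)$ and $c\in[-r,r]$,
\[
(s-c)^2\le(t-c)^2+\tau^2\Bigl(\frac{4r}R+\frac{r^2}{R^2}\Bigr)\le\abs{z-c}^2-\frac{\tau^2}2.
\]
Since $\abs{z-c}\le2r$, it follows that
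\begin{equation}\label{eq:geom}
\abs{s-c}\le\abs{z-c}\,e^{-\tau^2/(16r^2)}.
\end{equation}
Taking $c=0$ shows that $I(z)\subset[-r,r]$.

\emph{Step 2: the extension.} Since $z\in L_{I(z)}$, we can define
\[
F(z):=F_{I(z)}(z),\qquad z\in\D.
\]
Then $F$ is bounded and equals $\delta$ on $[-r,r]$. Let $t_0\in[-r,r]$ and let $I$ be a short interval centred at $t_0$. For $z\in\D$ near $t_0$ we have $I(z)\subset I$, so $\abs{F(z)-F_I(z)}\le C\abs I$. As $F_I$ is continuous and $\abs I$ is arbitrarily small, $F$ is continuous at $t_0$.

Next let $z_0\in\D\setminus\R$. It is an interior point of $L_{I(z_0)}$, so a fixed disc about $z_0$ lies in $L_{I(z)}$ for all $z$ near $z_0$. For $z,z'$ near $z_0$, the union $I:=I(z)\cup I(z')$ is an interval whose length exceeds $\abs{I(z)}$ and $\abs{I(z')}$ by at most $C\abs{z-z'}$. Two applications of \eqref{eq:FI} give
\[
\abs{F(z')-F_{I(z)}(z')}\le C\abs{z'-z}\max_I\abs\delta.
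\]
The functions $F_{I(z)}$ are holomorphic and uniformly bounded on the fixed disc. Hence $F$ is Lipschitz near $z_0$. Letting $z'\to z$ at a point of differentiability, we obtain
\begin{equation}\label{eq:dbar}
\abs{\bar\partial F(z)}\le C_2\max_{I(z)}\abs\delta\qquad\text{for a.e.\ }z\in\D.
\end{equation}

\emph{Step 3: division by zeros.} Apply the Cauchy--Pompeiu formula on $\D\cap\{\abs\tau>\varepsilon\}$ and let $\varepsilon\to0$. The integrals along the two chords cancel in the limit, because $F$ is continuous. With $\mathrm dA$ the area measure, we get
\begin{equation}\label{eq:pompeiu}
F(\zeta)=\frac1{2\pi i}\oint_{\partial\D}\frac{F(z)}{z-\zeta}\dd z-\frac1\pi\int_\D\frac{\bar\partial F(z)}{z-\zeta}\dd A
\end{equation}
for nonreal $\abs\zeta<r$, and by continuity for all $\abs\zeta<r$. Let $t_1,\dots,t_N\in I_*$ be distinct zeros of $\delta$ and $\Pi(z):=\prod_j(z-t_j)$. Expand $1/((z-t)\Pi(z))$ in partial fractions and use \eqref{eq:pompeiu} at $t,t_1,\dots,t_N$. For real $\abs t<r$ different from the $t_j$, this gives
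\begin{equation}\label{eq:division}
\frac{\delta(t)}{\Pi(t)}=\frac1{2\pi i}\oint_{\partial\D}\frac{F(z)}{(z-t)\Pi(z)}\dd z-\frac1\pi\int_\D\frac{\bar\partial F(z)}{(z-t)\Pi(z)}\dd A.
\end{equation}

We claim that $M:=\sup\abs{\delta/\Pi}$, taken over $[-r,r]\setminus\{t_1,\dots,t_N\}$, is finite. Since $\bar\partial F$ is bounded, \eqref{eq:pompeiu} shows that $\delta$ is H\"older continuous of order $\frac12$ on $[-r/2,r/2]$. Thus $\abs{\delta(s)}\le C\abs{s-t_j}^{1/2}$ on $[-r,r]$. By \eqref{eq:geom} and \eqref{eq:dbar}, $\abs{\bar\partial F(z)}\le C\abs{z-t_j}^{1/2}$. Formula \eqref{eq:division} with the single zero $t_j$ now shows that $\delta(t)/(t-t_j)$ is bounded near $t_j$, which proves the claim.

\emph{Step 4: absorption.} By \eqref{eq:dbar} and by \eqref{eq:geom} with $c=t_1,\dots,t_N$,
\[
\abs{\bar\partial F(z)}\le C_2M\max_{I(z)}\abs\Pi\le C_2M\abs{\Pi(z)}\,e^{-N\tau^2/(16r^2)}.
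\]
So the last term of \eqref{eq:division} is at most $C_2M\varepsilon_N$ in modulus, where
\[
\varepsilon_N:=\sup_{-r\le t\le r}\frac1\pi\int_\D\frac{e^{-N(\Im z)^2/(16r^2)}}{\abs{z-t}}\dd A.
\]
H\"older's inequality with exponents $3$ and $\frac32$ shows that $\varepsilon_N\to0$. Choose $N_*$ such that $C_2\varepsilon_N\le\frac12$ for $N\ge N_*$.

For $\abs z\ge r/2$ we have $\abs{\Pi(z)}\ge(2r/5)^N$. We use this bound directly when $r/2\le\abs t\le r$, and in the contour integral of \eqref{eq:division} when $\abs t\le r/2$. For $N\ge N_*$ we find
\[
M\le2(2r/5)^{-N}\max_\D\abs F+\tfrac12M.
\]
On $I_*$ we have $\abs\Pi\le(r/5)^N$. Hence $\max_{I_*}\abs\delta\le4\cdot2^{-N}\max_\D\abs F$, which is \eqref{eq:jensen}.

By \eqref{eq:jensen}, $\delta$ vanishes near every accumulation point of its zeros. The set of these points is thus open and closed in $\mathcal J$, and the last assertion follows.
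\end{proof}

\begin{remark}\label{rem:uniform}
In Example~\ref{ex:bilinear} with $y_d=0$ and $\Phi_0=0$, the maps $f$ and $N$ are linear, $G=0$ and $\Gamma$ is bilinear. If $\max_K\norm y+\max_K\norm p_V\le M_0$, we may take $\eta=4M_0$ in the proof of Proposition~\ref{prop:comparison}. The free terms of \eqref{eq:system} are then automatically within $\eta/2$ of the centre, and compactness is not used. For fixed operators, weights, $t_*$, $K$, $q$ and $L$, the objects $I_*$, $C_*$ and $N_*$ therefore depend on the trajectory only through $M_0$.
\end{remark}

Applied to extremals, Theorem~\ref{thm:zeros} gives our main result.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, let $(u,y,p)$ be an extremal on $(0,T)$, for instance one given by a local solution of \textup{(P)}.
\begin{enumerate}
\item In the scalar case, either $\sigma$ is constant or $\{\sigma=\theta\}$ is locally finite in $(0,T)$ for every $\theta\in\R$.
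\item In the radial case, either $\abs\sigma$ is constant or $\{\abs\sigma=\theta\}$ is locally finite in $(0,T)$ for every $\theta>0$.
\item In both cases, $u$ is analytic outside a locally finite subset of $(0,T)$. If $\beta>0$, each compact subinterval of $(0,T)$ meets only finitely many pulses.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), take $q(s)=s-\theta$ and the constant map $\Phi_0=\Phi(\theta)$. Then \eqref{eq:hyp} holds with $L=1/\alpha$.

For (2), take $q(s)=\ip ss-\theta^2$ and $\Phi_0(s)=-\varphi(\theta)s/\theta$. The function $\varphi$ of \eqref{eq:radial} is $(1/\alpha)$-Lipschitz and vanishes at $0$, so
\[
\abs{\Phi(s)-\Phi_0(s)}=\Bigl|\varphi(\abs s)-\frac{\varphi(\theta)}\theta\abs s\Bigr|\le\frac2\alpha\bigl|\abs s-\theta\bigr|\le\frac2{\alpha\theta}\abs{q(s)}.
\]
Thus Theorem~\ref{thm:zeros} applies in both cases.

For (3), note that in the scalar case $\Phi$ is analytic outside the thresholds $\pm\beta$, $\beta-\alpha a$ and $-\beta-\alpha b$. In the radial case it is analytic outside the spheres with radius in $\{\beta,\beta+\alpha\rho\}\cap(0,\infty)$. Under the second alternative of (1) or (2), $\sigma$ meets these thresholds on a locally finite set. Outside this set $\sigma$ and $u$ are analytic, by Corollary~\ref{cor:analytic} with $\Phi_0=\Phi$. If $\beta>0$, every endpoint of a pulse in $(0,T)$ belongs to this set. Under the first alternative, $u=\Phi_0(\sigma)$ on $(0,T)$ for an affine $\Phi_0$. Then $u$ is analytic, and its support is empty or all of $(0,T)$.
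\end{proof}

Strict complementarity is therefore automatic for nonconstant scalar controls.

\begin{corollary}\label{cor:strict}
In the scalar case, if the control of an extremal is not constant, then the weakly active set $\{t\colon\sigma(t)\in\{\pm\beta,\ \beta-\alpha a,\ -\beta-\alpha b\}\}$ is countable, and so has measure zero.
\end{corollary}

\begin{proof}
If $u$ is not constant, neither is $\sigma$, and Theorem~\ref{thm:main}(1) applies.
\end{proof}

For such controls in Example~\ref{ex:bilinear}, with $a<0<b$, the critical cone in the second-order conditions of \citet[Section~7]{ED2026} is thus a linear space. It consists of the $L^2$ functions that vanish where $u\in\{a,0,b\}$.

\begin{remark}\label{rem:endpoint}
The final time has to be excluded in Theorem~\ref{thm:main}, as in the bang-bang problem of \citet{Christof2025}, whose scheme we follow. Let $\beta,b>0$ and write $-\beta+(1-x)\sin\log(1-x)=\sum_{j\ge0}c_jx^j$, so that $c_j=O(j^{-2})$. On $H=\R\times\ell^2$ let $A(v,w)=(0,(-jw_j)_j)$ and $B(v,w)=(0,(v/(j+1))_j)$, with $y_0=(1,0)$, $\gamma_1=1$ and $\gamma_2=0$. The terminal value $p(T)=(0,((j+1)c_j)_j)$ gives $\sigma(t)=\sum_jc_je^{-j(T-t)}$. Put $u=\Phi(\sigma)$ and $y_T=y(T)-p(T)$. The problem is convex, so $u$ solves it, and the pulses of $u$ accumulate at $T$.
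\end{remark}

\section{The number of pulses in the bilinear problem}\label{sec:pulses}

For Example~\ref{ex:bilinear} we can count pulses on the closed interval $[0,T]$. If the free system can be run backward from $y_0$ for a short time, then $t=0$ becomes an interior point. For stable problems, \eqref{eq:jensen} then gives a bound that does not depend on the horizon.

\begin{theorem}\label{thm:finite}
Consider \eqref{eq:bilinear}--\eqref{eq:cost0} with $A$ as in \eqref{eq:A}, $B\in\mathcal L(H)$ and $\alpha,\beta>0$. Assume $y_0=S(\varepsilon)\tilde y_0$ for some $\varepsilon>0$ and $\tilde y_0\in H$.
\begin{enumerate}
\item Suppose $y_d$ extends analytically to $(-\varepsilon,T)$. Then every local solution with $\abs{\sigma(T)}\ne\beta$ has finitely many pulses. The condition on $\sigma(T)$ always holds if $\gamma_1=0$.
\item Suppose $S(t)$ is exponentially stable, $y_T=0$ and $y_d=0$. Then there are $T_0$ and $n_0$ such that, for every $T\ge T_0$, every global solution has at most $n_0$ pulses.
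\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: extension to negative times.} For $-\varepsilon<t<0$ set $u(t)=0$ and $y(t)=S(t+\varepsilon)\tilde y_0$, and continue $p$ backward by \eqref{eq:adjoint}. This gives a trajectory on $(-\varepsilon,T)$. For $\theta=\pm\beta$ we have $\Phi(\theta)=0$, hence
\begin{equation}\label{eq:ext}
\abs u\le\abs{\sigma-\theta}/\alpha\qquad\text{a.e.\ on }(-\varepsilon,T).
\end{equation}
Under the assumptions of (1), $\sigma\ne\theta$ near $T$. Theorem~\ref{thm:zeros} with $\Phi_0=0$ shows that $\{\sigma=\theta\}\cap[0,T]$ is finite. If $\gamma_1=0$, then $p(T)=0$ and $\sigma(T)=0$. This proves (1).

\emph{Step 2: uniform bounds.} Under the assumptions of (2), there are $C,\lambda>0$, independent of $T$, such that every global solution satisfies $\norm{y(t)}+\norm{p(t)}\le Ce^{-\lambda t}$ on $[0,T]$ \citep[proof of Theorem~6.5, Steps~1 and~2]{ED2026}. So there is $t_1>0$, independent of $T$, with $\abs\sigma\le\beta/2$ on $[t_1,T]$. Set $T_0:=t_1+1$.

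If (2) fails, there are $\theta\in\{\pm\beta\}$ and solutions $u_n$ for horizons $T_n\ge T_0$ such that the number of zeros of $\sigma_n-\theta$ in $[0,t_1]$ tends to infinity. Extend them as in Step~1. On $[-\varepsilon,T_0]$, the functions $\abs{u_n}$, $\norm{y_n}$ and $\norm{p_n}$ are uniformly bounded. By the energy estimate and maximal regularity, as in Proposition~\ref{prop:os}, $\norm{p_n}_V$ is uniformly bounded on compact subsets of $(-\varepsilon,T_0)$.

By Remark~\ref{rem:uniform}, we can cover $[0,t_1]$ by finitely many intervals $I_*\subset(-\varepsilon,T_0)$ on which \eqref{eq:jensen} holds for $\sigma_n-\theta$ with constants independent of $n$. Along a subsequence, the number of zeros in one of them tends to infinity. Hence $\sigma_n\to\theta$ on this interval $I_*$.

\emph{Step 3: the limit.} Pass to a further subsequence with $u_n\rightharpoonup u$ in $L^2(-\varepsilon,T_0)$ and $p_n(T_0)\rightharpoonup p_*$ in $H$. The evolution operators $S_n(t,s)$ of $A+u_nB$ are uniformly bounded. They converge strongly to those of $A+uB$, because weak convergence of controls implies uniform convergence of the states of \eqref{eq:bilinear} \citep[Theorem~3.6]{BMS1982}. In particular $y_n$ converges pointwise in $H$. By duality,
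\[
\sigma_n(t)=\ip{S_n(T_0,t)By_n(t)}{p_n(T_0)}+\gamma_2\int_t^{T_0}\ip{S_n(s,t)By_n(t)}{y_n(s)}\dd s.
\]
So $\sigma_n$ converges pointwise and boundedly to the switching function $\sigma$ of the trajectory with control $u$, $y(-\varepsilon)=\tilde y_0$ and $p(T_0)=p_*$. Inequality \eqref{eq:ext} passes to the weak limit on $(-\varepsilon,T_0)$. Since $\sigma=\theta$ on $I_*$, Theorem~\ref{thm:zeros} gives $\sigma\equiv\theta$. This contradicts $\abs{\sigma(t_1)}\le\beta/2$.
\end{proof}

The hypothesis on $y_0$ holds for every finite combination of eigenvectors of $A$. Item (1) thus applies to scenarios A and C of \citet[Section~8]{ED2026} for all $\beta>0$, and item (2) applies to scenario C. Item (2) does not require the optimal control to be unique.

\section{Chattering beyond the parabola}\label{sec:counter}

This section shows that the half order in \eqref{eq:fg} cannot be raised. We consider
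\[
A_0:=-(-\partial_x^2)^m+\partial_x^k\quad\text{on }L^2(\R),\qquad k\text{ odd},\quad k<2m.
\]
This normal operator generates an analytic semigroup. It has the form \eqref{eq:A} if $k\le m$. For every other $k$, chattering occurs.

\begin{theorem}\label{thm:counter}
Let $m<k<2m$ with $k$ odd, let $H=\R\times L^2(\R)\times\R$ and $A=\operatorname{diag}(0,A_0,0)$. Let $T,\alpha,\beta>0$, $a\le0<b$, $\gamma_1=1$ and $\gamma_2=0$. There are $y_0,y_T\in\bigcap_nD(A^n)$ and $B\in\mathcal L(H)$ of rank two, with range in $\bigcap_nD(A^n)$, such that \eqref{eq:bilinear}--\eqref{eq:cost0} has a solution $\bar u$ with the following properties.
\begin{enumerate}
\item $J(u)\ge J(\bar u)+\frac\alpha4\norm{u-\bar u}_{L^2}^2$ for every admissible $u$. In particular the solution is unique.
\item For some $t_*\in(0,T)$, $\bar u$ vanishes on $[0,t_*]$ and has infinitely many pulses in every right neighbourhood of $t_*$.
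\end{enumerate}
\end{theorem}

The mechanism is a resonance created by thresholding. We start from an oscillating function $\phi$ that is flat at $0$. Its positive part contains a second harmonic, which $\phi$ does not, and we tune this harmonic to the spectrum of $A_0$. The control $\phi_+$ then excites the high modes much more strongly than is needed to rebuild $\phi$ from them. A very weak coupling therefore closes the loop.

Choose the sign in the unitary Fourier transform so that $A_0$ becomes multiplication by $-\lambda(\xi)$, where $\lambda(\xi):=\xi^{2m}+i\xi^k$. For $t>0$ let
\[
\Psi(t):=-\frac{t^{1-2m}}{2m-1}-\frac{i\,t^{1-k}}{2(k-1)},\qquad\omega:=e^{\Re\Psi},\qquad\psi:=\Im\Psi.
\]
Then $\Psi'(t)=t^{-2m}+\frac i2t^{-k}$, so that $\lambda(1/t)=\omega'(t)/\omega(t)+2i\psi'(t)$. Fix a smooth $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Put $\phi:=\chi\,\omega\cos\psi$ for $t>0$ and $\phi:=0$ for $t\le0$. Then $\phi\in C_c^\infty(\R)$, and $\mathcal L\phi(z):=\int e^{-zt}\phi(t)\dd t$ is entire. Define
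\[
\kappa(\xi):=\frac{\lambda'(\xi)}{2\pi i}\,\mathcal L\phi(\lambda(\xi)).
\]
Both $\lambda$ and $\kappa$ are Hermitian, that is, $\lambda(-\xi)=\overline{\lambda(\xi)}$ and $\kappa(-\xi)=\overline{\kappa(\xi)}$. Finally, for $0<s\le1$ set
\[
\ell_s:=s^{m+1/2},\qquad\Omega_s:=\ell_s\psi'(s)=\tfrac12s^{m+1/2-k},\qquad M_s:=\ell_s\,\omega(s)\,e^{-s^{1-2m}}.
\]
The hypothesis $k>m$ enters through $\Omega_s\ge\frac12s^{-1/2}$. It means that $\phi$ oscillates many times in the window of width $\ell_s$ that carries its Laplace transform on the line $\Re z=s^{-2m}$.

The first lemma makes the difference between $\phi$ and $\phi_+$ precise.

\begin{lemma}\label{lem:laplace}
There are positive constants $C$, $C_n$, $c_0$ and $\tau_0\le1$ such that the following hold.
\begin{enumerate}
\item For $\abs\xi=1/s\ge1$ and all $n$, we have $\int_0^\infty\abs{e^{-\lambda(\xi)t}}\,\omega(t)\dd t\le CM_s$ and $\abs{\kappa(\xi)}\le C_ns^nM_s$.
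\item For $t\le0$ we have $\int_\R\kappa(\xi)e^{\lambda(\xi)t}\dd\xi=0$. For $0<t\le1$,
\[
\Bigl|\phi(t)-\int_{\abs\xi\le1/t}\kappa(\xi)e^{\lambda(\xi)t}\dd\xi\Bigr|\le Ct\,\omega(t).
\]
\item For $0<s\le\tau\le\tau_0$ and $\abs\xi=1/s$, we have $\bigl|\int_0^\tau e^{-\lambda(\xi)t}\phi_+(t)\dd t\bigr|\ge2c_0M_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling.} Let
\[
G_s(x):=\exp\bigl(\Psi(s+\ell_sx)-\Psi(s)-\Psi'(s)\ell_sx\bigr)
\]
if $s+\ell_sx>0$, and $G_s(x):=0$ otherwise. Write $\varepsilon:=s^{m-1/2}\le1$, $v:=1+\varepsilon x$ and $q_n(v):=\int_1^v(1-w^{-n})\dd w$. The exponent equals
\[
-\varepsilon^{-2}\Bigl(q_{2m}(v)+\tfrac i2s^{2m-k}q_k(v)\Bigr).
\]
As $s\to0$ it tends to $-mx^2$, because $k<2m$. We have $q_{2m}(v)\ge c\min\{\abs{v-1},\abs{v-1}^2\}$ and $q_{2m}(v)\ge c/v-C$ for some $c>0$. Decreasing $c$, we get $\abs{G_s(x)}\le Ce^{-c\abs x-c/v}$. For $j\ge1$, the $j$th derivative of the exponent in $x$ is bounded by $C_j(1+\abs x)(1+1/v)^{2m+j}$. Hence $G_s$ is smooth on $\R$ and, uniformly in $s\in(0,1]$,
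\begin{equation}\label{eq:G}
\abs{G_s^{(j)}(x)}\le C_je^{-c\abs x/2}\quad(j\ge0).
\end{equation}
By dominated convergence, $G_s\to e^{-mx^2}$ in $L^1(\R)$ as $s\to0$.

\emph{Step 2: proof of \textup{(1)}.} For $z=s^{-2m}+i\eta$ and $t=s+\ell_sx$,
\begin{equation}\label{eq:subst}
e^{-zt}e^{\Psi(t)}\dd t=M_s\,e^{i(\psi(s)-\eta s)}\,G_s(x)\,e^{i(\Omega_s-\ell_s\eta)x}\dd x.
\end{equation}
With \eqref{eq:G} this gives the first bound in (1), and $\abs{\mathcal L\phi(z)}\le CM_s$ for all $\eta$. For $e^{\overline{\Psi}}$ the same formula holds with $\overline{G_s}$, $-\psi(s)$ and $-\Omega_s$. If $\abs\eta\ge s^{-k}$, then $\abs{\ell_s\eta\pm\Omega_s}\ge\ell_s\abs\eta/2$. The function $\chi(s+\ell_sx)G_s(x)$ also satisfies \eqref{eq:G}, so $n$ integrations by parts give
\begin{equation}\label{eq:decay}
\abs{\mathcal L\phi(s^{-2m}+i\eta)}\le C_nM_s(\ell_s\abs\eta)^{-n},\qquad\abs\eta\ge s^{-k}.
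\end{equation}
Since $\ell_ss^{-k}\ge s^{-1/2}$ and $n$ is arbitrary, the bound on $\kappa$ follows.

\emph{Step 3: proof of \textup{(2)}.} By Cauchy's theorem, for $0<s\le1$ and real $t$,
\[
\int_{\abs\xi\le1/s}\kappa(\xi)e^{\lambda(\xi)t}\dd\xi=\frac1{2\pi}\int_{\abs\eta\le s^{-k}}e^{(s^{-2m}+i\eta)t}\,\mathcal L\phi(s^{-2m}+i\eta)\dd\eta.
\]
For $t\le0$ the right side is $O(M_ss^{-k})$, which tends to $0$ with $s$. For $0<t\le1$ take $s=t$. The same integral over all $\eta\in\R$ equals $\phi(t)$ by Fourier inversion. By \eqref{eq:decay} with $n=3$, the part $\abs\eta>t^{-k}$ is at most $C\omega(t)(\ell_tt^{-k})^{-2}\le Ct\,\omega(t)$.

\emph{Step 4: proof of \textup{(3)}.} By conjugation we may take $\xi=1/s$. Then $\eta=s^{-k}$ and $\ell_s\eta=2\Omega_s$. Put $\vartheta:=\psi(s)+\Omega_sx$ and $X:=(\tau-s)/\ell_s\ge0$. The substitution used in \eqref{eq:subst} gives
\[
\Bigl|\int_0^\tau e^{-\lambda(\xi)t}\phi_+(t)\dd t\Bigr|=M_s\Bigl|\int_{-\infty}^Xe^{-2i\vartheta}\bigl(\Re(G_s(x)e^{i\vartheta})\bigr)_+\dd x\Bigr|.
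\]
Replacing $G_s$ by $e^{-mx^2}$ changes the last integral by $o(1)$ as $s\to0$, uniformly in $X$. The periodic function $e^{-2i\vartheta}(\cos\vartheta)_+$ has mean $1/(3\pi)$, and after subtracting the mean it has a bounded primitive in $\vartheta$. One integration by parts shows that the last integral equals
\[
\frac1{3\pi}\int_{-\infty}^Xe^{-mx^2}\dd x+O(\Omega_s^{-1})+o(1),
\]
uniformly in $X\ge0$. The first term is at least $1/(6\sqrt{\pi m})$, which proves (3).
\end{proof}

We next correct $\phi$ to an exact solution of a closed-loop equation. The kernel of this equation is part of the unknown.

\begin{lemma}\label{lem:loop}
For all sufficiently small $\tau>0$ there are a continuous function $h\colon(-\infty,\tau]\to\R$ and a measurable Hermitian function $c\colon\R\to\mathbb C$ with the following properties.
\begin{enumerate}
\item $h=0$ on $(-\infty,0]$ and $\abs{h-\omega\cos\psi}\le\omega/2$ on $(0,\tau]$.
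\item $c(\xi)=0$ for $\abs\xi<1/\tau$, and $\abs{c(\xi)}\le C_n\abs\xi^{-n}$ for all $n$, with $C_n$ independent of $\tau$.
\item With $\mathsf k(t):=\int_\R c(\xi)e^{-\lambda(\xi)\abs t}\dd\xi$ and $h_0(t):=\int_{\abs\xi<1/\tau}\kappa(\xi)e^{\lambda(\xi)t}\dd\xi$,
\begin{equation}\label{eq:loop}
h(t)=h_0(t)+\int_0^\tau\mathsf k(t-t')\,h_+(t')\dd t'\qquad\text{for all }t\le\tau.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All constants are independent of $\tau\le\tau_0$.

\emph{Step 1: the map.} Let $\norm h_\omega:=\sup_{(0,\tau]}\abs h/\omega$. Let $\mathcal B$ be the complete metric space of real $h\in C([0,\tau])$ with $\norm{h-\phi}_\omega\le\varrho$. For $h\in\mathcal B$ and $\abs\xi=1/s\ge1/\tau$ set
\[
Z_h(\xi):=\int_0^\tau e^{-\lambda(\xi)t}h_+(t)\dd t.
\]
By Lemma~\ref{lem:laplace}(1), $\abs{Z_h-Z_{\tilde h}}\le CM_s\norm{h-\tilde h}_\omega$. By Lemma~\ref{lem:laplace}(3), we can therefore fix $\varrho\in(0,\frac12]$ so that $\abs{Z_h}\ge c_0M_s$ for all $h\in\mathcal B$. Define $c_h:=\kappa/Z_h$ for $\abs\xi\ge1/\tau$ and $c_h:=0$ elsewhere. This function is Hermitian, and the bound on $\kappa$ gives
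\begin{equation}\label{eq:c}
\abs{c_h(\xi)}\le C_n\abs\xi^{-n},\qquad\abs{c_h(\xi)-c_{\tilde h}(\xi)}\le C_n\abs\xi^{-n}\norm{h-\tilde h}_\omega.
\end{equation}
Let $\mathcal Th$ be the right side of \eqref{eq:loop} with $c=c_h$. It is real and continuous on $(-\infty,\tau]$. For $t\le0$, the identity $c_hZ_h=\kappa$ on $\abs\xi\ge1/\tau$ and Lemma~\ref{lem:laplace}(2) give $\mathcal Th(t)=\int_\R\kappa e^{\lambda t}\dd\xi=0$.

\emph{Step 2: contraction.} Let $0<t\le\tau$. Using $c_hZ_h=\kappa$ only for $1/\tau\le\abs\xi\le1/t$, we get
\begin{equation}\label{eq:split}
\mathcal Th(t)=\int_{\abs\xi\le1/t}\kappa(\xi)e^{\lambda(\xi)t}\dd\xi+\int_\R c_h(\xi)\int_0^\tau\mathsf r(\xi,t,t')\,h_+(t')\dd t'\dd\xi,
\end{equation}
where
\[
\mathsf r(\xi,t,t'):=e^{-\lambda(\xi)\abs{t-t'}}-\mathbf 1_{\{\abs\xi\le1/t\}}\,e^{\lambda(\xi)(t-t')}.
\]
We claim that $\abs{\mathsf r(\xi,t,t')}\,\omega(t')\le2\omega(t)$. Since $\log\omega$ is concave with derivative $t^{-2m}$,
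\[
\omega(t')\le\omega(t)\,e^{t^{-2m}(t'-t)}.
\]
Suppose $t'\le t$. The first term of $\mathsf r$ has modulus at most $1$, and the second is present only when $\Re\lambda\le t^{-2m}$. So each contributes at most $\omega(t)$. Suppose $t'>t$. Then $\mathsf r=0$ for $\abs\xi\le1/t$, and $\abs{\mathsf r}\le e^{-t^{-2m}(t'-t)}$ otherwise. This proves the claim.

The first term in \eqref{eq:split} does not depend on $h$, and $\norm h_\omega\le\frac32$ on $\mathcal B$. By Lemma~\ref{lem:laplace}(2), \eqref{eq:c} and the claim,
\[
\norm{\mathcal Th-\phi}_\omega\le C\tau,\qquad\norm{\mathcal Th-\mathcal T\tilde h}_\omega\le C\tau\norm{h-\tilde h}_\omega.
\]
For small $\tau$, $\mathcal T$ is a contraction of $\mathcal B$. Its fixed point $h$, extended by zero, and $c:=c_h$ have the required properties.
\end{proof}

It remains to realize \eqref{eq:loop} as an optimality system.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
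In Lemma~\ref{lem:loop} we have $\abs h\le\frac32\omega(\tau)$ and $\abs{\mathsf k}\le\norm c_{L^1}\le C\tau$. Fix $\tau<T$ so small that
\begin{equation}\label{eq:small}
\abs h\le\min\{b,2\beta/\alpha\},\qquad T\sup\abs{\mathsf k}\le\tfrac12.
\end{equation}
We translate the time interval to $[\tau-T,\tau]$ and set $\bar u:=h_+$. Since $\psi(t)\to-\infty$ as $t\downarrow0$, Lemma~\ref{lem:loop}(1) shows that $h$ changes sign infinitely often as $t\downarrow0$. So $\bar u$ has property (2), with $t_*=T-\tau$ in the original time.

\emph{Step 1: the data.} Define $b_1,b_2,b_3$ through their Fourier transforms,
\[
\widehat{b_1}:=\abs c^{1/2}+\mathbf 1_{\{\abs\xi<1/\tau\}},\qquad\overline{\widehat{b_2}}:=c\,\abs c^{-1/2},\qquad\overline{\widehat{b_3}}:=\kappa\,e^{\lambda\tau}\,\mathbf 1_{\{\abs\xi<1/\tau\}},
\]
with $\widehat{b_2}=0$ where $c=0$. These transforms are Hermitian, bounded and rapidly decreasing. Hence the $b_j$ are real and belong to every $H^n(\R)$. By Plancherel's theorem,
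\[
\ip{e^{tA_0}b_1}{b_2}=\mathsf k(t)\quad(t\ge0),\qquad\ip{e^{(\tau-t)A_0}b_1}{b_3}=h_0(t)\quad(t\le\tau).
\]
Clearly $b_1\neq0$. Also $b_2\ne0$, since otherwise $h=h_0$ would be analytic. Put
\[
B(v_1,w,v_2):=\Bigl(0,\ v_1b_1,\ \frac\beta\alpha v_1+\ip w{b_2}\Bigr),\qquad y_0:=(1,0,0),\qquad p_T:=-\alpha\,(0,b_3,1).
\]
Writing $y_u$ for the state with control $u$, let $y_T:=y_{\bar u}(\tau)-p_T$. These data have the stated rank and regularity.

\emph{Step 2: the switching function.} The components of $y_u$ are $v_1=1$, $w(t)=\int_{\tau-T}^tu(t')e^{(t-t')A_0}b_1\dd t'$, and a function $v_2$ with $v_2'=u\,(\beta/\alpha+\ip w{b_2})$. With all integrals over $[\tau-T,\tau]$,
\[
\ip{y_u(\tau)}{p_T}=-\int(\beta+\alpha h_0)\,u\dd t-\frac\alpha2\iint\mathsf k(t-t')\,u(t)u(t')\dd t\dd t'.
\]
By \eqref{eq:loop}, the gradient of this quadratic functional at $\bar u$ is $\bar\sigma:=-\beta-\alpha h$. The first condition in \eqref{eq:small} gives $\Phi(\bar\sigma)=h_+=\bar u$.

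\emph{Step 3: global optimality.} Let $u$ be admissible and $v:=u-\bar u$. By convexity of the squared norm,
\[
\tfrac12\norm{y_u(\tau)-y_T}^2-\tfrac12\norm{y_{\bar u}(\tau)-y_T}^2\ge\ip{y_u(\tau)-y_{\bar u}(\tau)}{p_T}.
\]
Using Step~2, we get
\[
J(u)-J(\bar u)\ge\int\Bigl(\bar\sigma v+\frac\alpha2(u^2-\bar u^2)+\beta(\abs u-\abs{\bar u})\Bigr)\dd t-\frac\alpha2\iint\mathsf k(t-t')\,v(t)v(t')\dd t\dd t'.
\]
The first integrand is at least $\frac\alpha2v^2$, because $\bar u(t)=\Phi(\bar\sigma(t))$ minimizes an $\alpha$-strongly convex function on $[a,b]$. By \eqref{eq:small}, the double integral is at most $\frac12\norm v_{L^2}^2$ in modulus. This proves (1).
\end{proof}

Together, the two main theorems locate the threshold exactly.

\begin{corollary}\label{cor:threshold}
For $0\le\gamma<1$ the following are equivalent.
\begin{enumerate}
\item $\gamma\le\frac12$.
\item In every problem \eqref{eq:bilinear}--\eqref{eq:cost0} with $A$ normal with spectrum in $\Sigma_\gamma$, $B$ bounded, $y_d$ analytic on $(0,T)$ and $\alpha,\beta>0$, each compact subinterval of $(0,T)$ meets only finitely many pulses of each solution.
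\end{enumerate}
\end{corollary}

\begin{proof}
If $\gamma\le\frac12$, define $\Lambda:=1-\Re A$ and $D:=1+i\Im A$ by the spectral theorem. Both preserve the real space, and $\Lambda^{-1/2}D$ is bounded by \eqref{eq:region}. So $A$ has the form \eqref{eq:A}, and Theorem~\ref{thm:main} gives (2).

If $\gamma>\frac12$, choose an even $m$ with $(m+1)/(2m)\le\gamma$ and take $k=m+1$. The operator $A$ of Theorem~\ref{thm:counter} is normal, with spectrum $\{-\xi^{2m}-i\xi^k\colon\xi\in\R\}\subset\Sigma_\gamma$. So (2) fails.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

With a quadratic term in the control cost, a bounded control operator, analytic nonlinearities and a time-analytic target, interior chattering is excluded whenever the drift is self-adjoint up to terms of half its order. This holds for scalar and for radially penalized controls, and it needs no information about the solution. For every larger order, chattering can occur even with smooth data, an analytic semigroup and a unique minimizer with quadratic growth. Both sides of the threshold come from one scale. A mode with decay rate $\mu$ responds to a flat control during a time of order $\mu^{-1/2}$ or less, and the example needs the mode to oscillate many times within that window.

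Several cases are not covered. Our argument uses one scalar switching quantity, so it does not treat several inputs with separate $L^1$ costs or separate bounds. It uses $\alpha>0$ in \eqref{eq:hyp}, and it uses the boundedness of the control operator in \eqref{eq:comparison}, which leaves out boundary control. The bound $n_0$ in Theorem~\ref{thm:finite} comes from compactness and is not explicit. Finally, the counterexample has continuous spectrum and a nonlocal control operator. We do not know whether chattering can occur on a bounded domain when $B$ is multiplication by a smooth function.

\end{document}
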